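# Identity Classes of Disjoint Paths in Acyclic Networks Can Be Computed in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In flow-based tracking, $k$ node-disjoint paths join $k$ sources to $k$ sinks of an acyclic network. It is NP-complete to decide whether some such system joins a given source to a given sink. We show that the connected components of this relation, the *identity classes*, can nevertheless be computed in deterministic polynomial time, with $k$ part of the input. In particular, one can decide whether the identity of an object can be switched. The case $k=2$ is the acyclic two disjoint paths problem. As an application, we decide in polynomial time whether a digraph with positive lengths has a system of disjoint paths between two terminal sets that is not shortest. We also classify costs on the source-to-sink permutation in acyclic networks with unary edge costs. If such a cost depends only on the sign of the permutation for all large $k$, it can be minimized in randomized polynomial time. Otherwise the problem is W[1]-hard.

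## 1. Introduction

Network flow finds disjoint paths between two sets of terminals efficiently, but it does not control which source is joined to which sink. In multiple object tracking (MOT), this pairing is the identity of the objects. Hornakova et al. (2020) brought it into the objective through *lifted edges*, which record whether two detections lie on a common path. One purpose of these edges is to prevent identity switches, and the resulting problem is NP-hard. This leaves open which long range questions can be answered exactly and efficiently when the number of objects is unbounded.

The most basic question is whether a switch can occur at all. Given a solution and a group of its objects, does another solution send a member of the group to the sink of a non-member? With two objects this is already the two disjoint paths problem.

We obtain three results.

- In acyclic networks, the question can be answered in polynomial time for any number of objects and any group (Theorem 1). The proof also describes the region that a class of interchangeable objects can use (Theorem 3).
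- For any number of paths, one can decide whether a solution can leave a given acyclic subnetwork that contains a solution (Theorem 2). This extends the recent solution of the directed not-shortest path problem from one path to arbitrarily many (Corollary 1).
- In the presence of edge costs, the sign is essentially the only tractable function of the pairing, unless FPT = W[1] (Theorem 4).

The algorithm grows a region around one path while keeping all other paths outside it. The rest of the network is summarized by extra edges, and a minimal solution that uses these edges enlarges the region. The main difficulty is to show that every path absorbed in this way belongs to the same class.

The polynomials have large degree, and we do not propose a practical solver.

## 2. Related Work

**Disjoint paths for MOT.** Minimum cost flow is a standard model for data association (Zhang et al., 2008). Hornakova et al. (2020) added lifted edges and proved NP-hardness when all lifted costs have the same sign. An approximate solver for large instances followed (Hornakova et al., 2021).

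**Prescribed endpoints.** In acyclic digraphs, a prescribed pairing can be tested in time $n^{O(k)}$, whereas in general digraphs the case $k=2$ is NP-complete (Fortune et al., 1980). The acyclic problem is W[1]-hard (Slivkins, 2010), and the recent algorithm of Cao et al. (2026) still has exponent $k-O(1)$. The reduction of Even et al. (1976) shows that prescribing one pair is NP-hard when $k$ is unbounded.

**Forced pairings.** Thomassen (1985) described the acyclic digraphs in which two paths cannot be exchanged. Yu (2003) characterized the undirected graphs in which every system of three paths joins a given pair. Berger, Carter and Seymour (2026) test whether all directed cycles have weight one. This decides uniqueness of the pairing in the special case where every source has an edge to its own sink.

**Not-shortest paths.** Chen, Wein and Zhang (2025) solved the next-to-shortest path problem in positively weighted digraphs. Before their work, no polynomial algorithm was known even for finding any path that is not shortest. They fix two paths at one layer and show that every completion is safe. Our Proposition 2 builds on that idea.

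**Contribution w.r.t. existing approaches.** Theorem 1 allows any acyclic network, any $k$ and groups of any size. We know of no earlier polynomial algorithm in this setting, even for a group consisting of one object. Theorem 4 combines Barrington's (1989) commutator construction with permanents modulo 4, as used by Björklund and Husfeldt (2019) and Björklund et al. (2022).

## 3. Problem Formulation

All proofs are given in the Appendix.

**Networks and linkages.** A *network* is a digraph $G=(V,E)$ with disjoint sets $S$ and $T$ of $k$ sources and $k$ sinks. No edge enters $S$ or leaves $T$, and parallel edges are allowed. Nodes in $S\cup T$ are *terminals*, and the others are *inner*.

A *linkage* is a set of $k$ node-disjoint paths from $S$ to $T$. We assume that one exists. An edge or inner node is *forced* if every linkage uses it. Unless stated otherwise, $G$ is acyclic and $\prec$ is a fixed topological order.

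**Identity classes.** Connect $s\in S$ with $t\in T$ if some linkage contains a path from $s$ to $t$. The components of this bipartite graph are the *identity classes*, or simply *classes*.

**Theorem 1.** *The classes of an acyclic network can be computed in deterministic time polynomial in $|V|+|E|$. If a set of terminals is not a union of classes, one can find in polynomial time a linkage in which some path has exactly one end in that set.*

**Interpretation for tracking.** The terminals are the first and last detections of the objects, and $E$ contains the admissible transitions. A lifted edge from $s\in S$ to $t\in T$ is active in every linkage exactly when $\{s,t\}$ is a class. The pairing is unique exactly when all classes have size two. Hence the usual nonpermutability hypothesis of the Lindström–Gessel–Viennot lemma can also be tested in polynomial time.

**Escapes.** Let $F$ be a set of *extra edges*, none entering $S$ or leaving $T$. The digraph $G+F$ may contain cycles. An *escape* is a linkage of $G+F$ that uses an extra edge.

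## 4. Zones

**Residual graph.** Replace each node $v$ by the *points* $v^-$ (unless $v\in S$) and $v^+$ (unless $v\in T$). An edge $uv$ becomes an arc $u^+\to v^-$, and an inner node becomes an arc $v^-\to v^+$. The residual graph $R(G,P)$ of a linkage $P$ reverses the arcs used by $P$. These arcs are *backward*, and the others are *forward*.

*Flipping* a residual cycle means sending one unit of flow around it. The resulting flow consists of a linkage and, if the network is not acyclic, possibly some cycles disjoint from it. We use two standard facts, which do not require acyclicity.

- **(R1)** Any two linkages differ by flipping point-disjoint cycles. Hence reachability in $R(G,P)$ does not depend on $P$.
- **(R2)** If no residual arc leaves a set $X$ of points, then $P$ uses no arc entering $X$. After a flip, flow can enter $X$ only on forward arcs of the flipped cycle.

**Rotors.** A *visit* of a residual cycle is a maximal backward subpath. It runs from some $b^-$ to some $a^+$, where $a$ precedes $b$ on a path of $P$, and we denote it by $[a,b]$. Every point that the cycle shares with $P$ belongs to a visit. A *jump* is a maximal forward subpath.

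A *rotor* is a residual cycle with at least one visit and at most one visit on each path. Flipping a rotor gives a linkage that contains all its jumps.

**Lemma 1.** *Suppose an escape is given for which the set $U$ of tails of its extra edges is inclusion-minimal. One can compute in polynomial time a linkage $P$ of $G$ and a rotor $O$ in $R(G+F,P)$ with the same extra edges. Number them $g_i=v_ib_i$, $i=1,\dots,r$, along $O$, starting after a visit. Then:*

- **(M1)** *No escape has a proper subset of $U$ as its set of tails.*
- **(M2)** *If $i\ne j$ and $v_jb_i\in F$, then $i<j$, and $g_i$ and $g_j$ lie on the same jump.*

We call $O$ a *minimal rotor*.

**Bypasses.** A set $W\subseteq V$ is *detachable* if $G[W]$ and $G-W$ have linkages $P$ and $B$ between the terminals they contain. A pair $vb$ of nodes of $W$ is a *bypass* if $R(G,P\cup B)$ has a path from $v^+$ to $b^-$ whose interior is nonempty and lies outside $W$. By (R1), the set $F(W)$ of bypasses does not depend on $P$ or $B$.

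**Lemma 2.** *If $W$ is detachable and $G[W]+F(W)$ has no escape, then in every linkage of $G$ the paths starting in $W$ stay in $W$.*

**Lemma 3.** *Let $O$ be a minimal rotor for $G[W]+F(W)$. One can compute in polynomial time a linkage $B$ of $G-W$ and point-disjoint residual paths $A_i$ realizing the bypasses $g_i$, with the following property. Along each path of $B$, the visits belong to paths $A_i$ with strictly increasing indices, and the corresponding $g_i$ lie on one jump of $O$.*

The *extension* of $W$ by $O$ consists of $W$, the nodes of all $A_i$, and all paths of $B$ that some $A_i$ visits.

**Zones.** A detachable set $W$ is a *zone* if it satisfies two conditions.

- **(Z1)** Its terminals form a single class of $G[W]$.
- **(Z2)** For some linkage $P$ of $G[W]$, one strong component $C$ of $R(G[W],P)$ meets every path of $P$ and contains all points not on $P$.

A zone is *strong* if $C$ contains all its points. The node set of any path of a linkage is a zone.

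**Lemma 4.** *Let $W$ be a zone that is not strong, and suppose that no edge or inner node of $G[W]$ is forced in $G$. One can find in polynomial time an escape of $G[W]+F(W)$ with a single extra edge $vb$, where $b^-$ reaches $C$ and $C$ reaches $v^+$.*

The next statement is the central step.

**Proposition 1.** *Let $W$ be a zone and $O$ a minimal rotor for $G[W]+F(W)$. Suppose that $W$ is strong, or that $O$ comes from the escape of Lemma 4. Then the extension of $W$ by $O$ is a strictly larger zone.*

## 5. Separation

**Growing a zone.** Algorithm 1 separates one class from the other terminals. It requires that the zones it meets contain no forced edge or inner node.

> **Algorithm 1.** Grow($W$)
>
> 1. If $W$ is not strong, take the escape of Lemma 4 and go to step 3.
> 2. If $G[W]+F(W)$ has no escape, return $W$. Otherwise find an escape with a minimal set of tails.
> 3. Compute a minimal rotor, replace $W$ by its extension, and go to step 1.

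By Proposition 1 there are at most $|V|$ rounds. By (Z1) and Lemma 2, the terminals of the returned zone form a class of $G$.

**Finding escapes.** Step 2 needs a test for escapes. When every source has an edge to its own sink, this test reduces to the following problem.

**Proposition 2.** *Let every edge of a digraph be plain, red or blue, and let the plain edges form an acyclic digraph. One can decide in polynomial time whether some simple directed cycle contains both a red and a blue edge.*

Running Algorithm 1 with this restricted test gives the general test.

**Theorem 2.** *Given an acyclic network $G$ that has a linkage, and any set $F$ of extra edges, one can find an escape in polynomial time or determine that none exists.*

Running Algorithm 1 with the general test gives Theorem 1 and the following structure theorem.

**Theorem 3.** *Let $G$ be an acyclic network without forced edges or inner nodes, and let $K$ be a class. Let $W$ consist of all nodes that lie, in some linkage, on a path with ends in $K$. Then $G-W$ has a linkage between the terminals outside $K$. Consequently, the restrictions to $K$ of the linkages of $G$ are exactly the linkages of $G[W]$.*

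**Corollary 1.** *Given a network that need not be acyclic, with positive rational edge lengths, one can decide in polynomial time whether some linkage has more than the minimum total length, and find one if so.*

## 6. Complexity

Theorem 1 concerns feasibility. We now add costs. Number the sources and the sinks, so that a linkage $P$ has a *pattern* $\pi(P)\in S_k$. Let $f=(f_k)$ be a family of functions $f_k:S_k\to\mathbb N$ whose values can be computed in unary in polynomial time. The problem $\mathrm{Link}(f)$ is

$$\min_P\; c(P)+f_k(\pi(P)),$$

where the network is acyclic and the nonnegative integer edge costs $c$ are given in unary. Call $f_k$ a *sign function* if it is constant on the even permutations and constant on the odd ones.

**Theorem 4.**

1. *If all but finitely many $f_k$ are sign functions, the optimum of $\mathrm{Link}(f)$ can be computed in randomized polynomial time.*
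2. *Otherwise $\mathrm{Link}(f)$ is W[1]-hard with parameter $k$. It is NP-hard if, for every large $k$, two permutations of equal sign and different $f_k$-value can be found in time polynomial in $k$.*

Taking $f_k(\pi)=[\pi(1)=1]$ or its complement shows that a single lifted edge, of either sign, already makes minimum cost tracking NP-hard. The proof also shows that detecting a switch becomes NP-hard if prescribed inner nodes must be covered.

## 7. Conclusion

In an acyclic network, the classes of objects that can be confused are computable in polynomial time, although deciding a particular confusion is NP-complete. With edge costs, only the sign of the pairing remains tractable, in the sense of Theorem 4. We leave open a practical running time, the computation of classes in undirected graphs, and the next-to-shortest version of Corollary 1.

## Appendix

### A.1. Proofs of the Lemmas in Section 4

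**Proof of Lemma 1.** Let $Q$ be the escape and $P$ any linkage of $G$. Every cycle of $R(P\cup Q,P)$ has a visit, because $Q$ contains no cycle.

Suppose such a cycle misses an edge of $Q\setminus P$. Flip it and discard cycles of the flow, obtaining a linkage $L$.

- If $L$ is an escape, replace $Q$ by $L$. The union loses the missed edge.
- Otherwise replace $P$ by $L$. For a visit $[a,b]$ of the flipped cycle, the old edge of $P$ entering $b$ lies in neither $L$ nor $Q$. The union again loses an edge.

When this process stops, every cycle of $R(P\cup Q,P)$ contains all edges of $Q\setminus P$. Let $O$ be such a cycle, which exists by (R1). Suppose $[a,b]$ and $[a',b']$ are consecutive visits on one path, in this order. The backward path from $a'^+$ to $b^-$ closes a part of $O$ into a cycle that misses the forward edge leaving $a'^+$, a contradiction. So $O$ is a rotor. By minimality of $U$, it has all the original extra edges and (M1) holds.

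If (M2) fails, the part of $O$ from $b_i^-$ to $v_j^+$ contains a visit. Together with $v_jb_i$ it forms a rotor that omits the tail $v_i$, contrary to (M1). ∎

**Proof of Lemma 2.** A linkage $Q$ of $G$ differs from $P\cup B$ by disjoint residual cycles. Discard those outside $W$, and replace each excursion outside $W$ by its bypass. Flipping the resulting cycles gives a flow in $G[W]+F(W)$ that agrees with $Q$ on the edges of $G[W]$. If a path of $Q$ starts in $W$ and leaves it, the corresponding path of this flow uses a bypass. ∎

**Proof of Lemma 3.** Start with any $B$ and any realizing paths. If $A_i$ and $A_j$ share a point and $i\neq j$, both $v_ib_j$ and $v_jb_i$ are bypasses, contrary to (M2).

If $A_j$ visits a path of $B$ further along than $A_i$ does, then $v_jb_i$ is a bypass. For $i\neq j$, (M2) gives $i<j$ and a common jump.

It remains to remove consecutive visits $[a,b]$ and $[a',b']$ by the same $A_i$, where $[a,b]$ comes first along the path of $B$. Let $L$ be the backward path from $a'^+$ to $b^-$.

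- If $A_i$ meets $[a',b']$ first, shortcut it along $L$.
- Otherwise $L$ and the part of $A_i$ from $b^-$ to $a'^+$ form a cycle. Flip this cycle in $B$, and replace that part of $A_i$ by the reverse of $L$, which is now forward.

The other $A_j$ are unaffected, and the total number of visits decreases. ∎

**Proof of Lemma 4.** Take $P$ and $C$ from (Z2). The component $C$ meets each path in an interval. Let $X$ be the set of points before these intervals. Reversing all edges if necessary, assume $X\ne\emptyset$. In $R(G[W],P)$, every point outside $X$ reaches $C$, and $C$ reaches every point of $X$. Hence no arc of this graph leaves $X$.

Since nothing on $P$ is forced, each of its backward arcs lies on a cycle of $R(G,P\cup B)$. So $X$ reaches $C$ in that graph, and there is a bypass $vb$ with $v^+\in X$ and $b^-\notin X$.

Close the bypass into a cycle by going from $b^-$ through $C$ and then backward along the path containing $v$. By (R2), no flow enters $X$ after the flip. The flow on $vb$ therefore comes from a source. ∎

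### A.2. Proof of Proposition 1

Let $W'$ be the extension. It is larger than $W$. It is detachable because the unvisited paths of $B$ avoid it. Every $A_i$ lies on a closed residual walk through $C$, and every added path meets some $A_i$. This proves (Z2).

The terminals of $W$ lie in one class of $G[W']$. Call a path of a linkage of $G[W']$ *foreign* if its ends lie outside this class. To prove (Z1), suppose that some visited path of $B$ is foreign. We will construct an escape that contradicts (M1). Below, $P$ is the linkage that belongs to $O$.

**Step 1: cycles within the rotor.** Replace each $g_i$ in $O$ by $A_i$ and flip the resulting cycle. This gives a linkage $Q$ of $G[W']$.

A path of $Q$ that enters an old path at a visit follows it to the next visit, where it rejoins the cycle. If there is no next visit, it continues to the sink. By Lemma 3, each path of $Q$ that meets the cycle therefore advances monotonically along a single jump of $O$, with the $A_i$ inserted.

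Choose a jump whose paths $A_i$ visit a foreign path, and let $\rho$ be the path of $Q$ entering the first such visit. It starts on a path that is visited earlier in this jump, or on a path of $P$. Thus $\rho$ is not foreign. Whenever it enters a foreign path of $B$, it must leave that path at the next visit.

Call these stretches *rides*, and number them $e=1,\dots,m$. Ride $e$ begins at a node $x_e$ in a visit of $A_{i_e}$, and it ends at a visit of $A_{j_e}$. We have

$$i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m,\qquad x_1\prec\dots\prec x_m .$$

In particular $r\ge2$. So $W$ is strong, and $H=R(G[W],P)$ is strongly connected.

Let $I_e$ be the set of points of $O$ from $b_{i_e}^-$ to $v_{j_e}^+$, and let $I=\bigcup_e I_e$. The sets $I_e$ are disjoint and avoid $P$. Following ride $e$ backward shows that $v_{j_e}b_{i_e}$ is a bypass. It closes this part of $O$ into a cycle $\Lambda_e$ of forward arcs on $I_e$. Since $v_{i_1}^+\notin I$, (M1) gives:

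$$\text{no escape uses only extra edges from }\Lambda_1,\dots,\Lambda_m. \tag{1}$$

**Step 2: paths between these cycles.** In $H-I$, identify all points of $O\setminus I$. Call the strong components of the resulting digraph *cells*, and let $\Omega$ be the cell containing $O\setminus I$. A *link* is a path of $H$ between two different sets among $\Omega,I_1,\dots,I_m$ whose interior avoids all of them.

A link is *direct* if it has two properties:

- Each of its arcs that does not lie inside a cell is forward.
- In each cell that its interior crosses, flipping its subpath creates a flow path inside the cell from the point where the link enters to the point where it leaves.

**Claim.**

- (a) Every link is direct.
- (b) A link from $I_e$ to $I_{e'}$ has $e'<e$.
- (c) A link from $I_e$ to $\Omega$ starts at a node earlier than $x_e$. A link from $\Omega$ to $I_e$ ends at a node later than $x_e$.

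*Proof.* The only property of $\rho$ needed here is that it is not foreign. By symmetry under reversing all edges, it suffices to treat a link starting at a point $u\in I_e$.

If the link ends in $\Omega$, prolong it inside $\Omega$ until it reaches $O$. Call the part of a path of $P$ after its visit by $O$ a *suffix*. If our path meets a suffix, replace everything after the first such point by the backward path along that suffix to $O$. Denote the result by $\Pi$.

Let $O'$ be the cycle formed by $\Pi$ and the part of $O$ from the end of $\Pi$ to $u$. It contains $g_{i_e}$ but not $g_{j_e}$. By (M1), after flipping $O'$ all its extra edges lie on cycles of the flow.

An extra edge that is followed on $O'$ by a visit of $O$, before $u$, would send its flow along an unchanged suffix to a sink. Hence all extra edges of $O'$ lie on its last forward stretch $Y$ along $O$. This stretch ends at $u$. Its first point $y$ is either the end of $\Pi$ or the start of the jump. Its extra edges are $g_{h+1},\dots,g_\ell$, where $h<i_e\le\ell<j_e$.

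If $\Pi$ ends in $I_{e'}$, then $Y$ contains $g_{j_{e'}}$. In that case $e'<e$, and $y$ is the end of $\Pi$.

The flow cycle containing $Y$ returns from $u$ to $y$ along a path $\Gamma$. This path has no extra edge and no interior point in $I$.

Consider a cell $Z$ met by $\Pi$, and let $X$ be the union of the cells reachable from $Z$. By (R2), and because $P$ avoids $I$, the path $\Gamma$ can enter $X$ only on the arc by which $\Pi$ enters $Z$. It does enter $X$: either $y\in\Omega\subseteq X$, or $\Gamma$ ends with the last arc of $\Pi$, whose tail lies in $X$. So that entering arc is forward and lies on $\Gamma$.

Once it leaves $X$, the path $\Gamma$ cannot return. Again by (R2), it can enter $X\setminus Z$ only on the arc by which $\Pi$ leaves $Z$. Therefore, for $Z\ne\Omega$, it stays inside $Z$ until it takes this arc.

In particular, the replacement along a suffix did not start outside $\Omega$, since $\Pi$ would then enter $\Omega$ on a backward arc. Thus $\Pi$ contains the original link. This proves (a) and (b).

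For (c), let $\Pi$ end in $\Omega$. Insert $A_{h+1},\dots,A_\ell$ into $O'$ and flip it, obtaining a linkage $Q'$ of $G[W']$. Since $j_e>\ell$, the path of $Q'$ through $x_e$ continues along a foreign path of $B$ to its sink. It is therefore foreign.

Trace this path backward from $x_e$. It agrees with $\rho$ until one of the following happens.

1. It reaches the source of $\rho$. This is impossible, since $\rho$ is not foreign.
2. It follows a path of $B$ that $\rho$ entered at a visit with index at most $h$. Then it continues to the source of that path, which must be foreign. This stretch of $\rho$ is a ride $e'$ with $i_{e'}\le h<j_{e'}$. So $\Pi$ ends between $g_h$ and $g_{h+1}$, inside $I_{e'}$, a contradiction.
3. It reaches $v_{h+1}$.

Only the last case remains. There, $\Gamma$ and the beginning of $Y$ lead from $u$ to $v_{h+1}$ along edges of $G$, and $v_{h+1}\prec x_e$. This proves the claim. ∎

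**Step 3: a smaller escape.** Every path of $P$ lies inside $\Omega$ or avoids it. Indeed, suppose a backward arc leads from $p\notin\Omega$ into $\Omega$. Take a shortest path in $H$ from $\Omega\cup I$ to $p$. It starts in $I$, since otherwise $p\in\Omega$. Adding the backward arc gives a link that is not direct. A backward arc leaving $\Omega$ is excluded symmetrically.

For a node off $P$, either both points lie in $\Omega$ or neither does. Hence $\Omega$ is the point set of a set $W_0$ that is detachable in $G[W]$. It contains a path of $P$, because $O$ has a visit.

Some linkage of $G[W]$ has a path that starts in $W_0$ and leaves it. Otherwise (Z1) would put all terminals of $W$ in $W_0$, and no linkage of $G[W]$ would use $I$. But flipping a cycle of $H$ through $I$ gives such a linkage.

Let $F_0$ consist of the pairs $vb$ in $W_0$ joined by a path of $H\cup\bigcup_e\Lambda_e$ from $v^+$ to $b^-$ with nonempty interior outside $\Omega$. By Lemma 2, $G[W_0]+F_0$ has an escape. Take a minimal rotor $O_0$ for it, and realize its extra edges by such paths.

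By (M2), no two of these paths meet a common set $I_e$ or a common cell other than $\Omega$. By contracting these sets and cells and expanding again, we can choose each path to cross each of them at most once, and to cross $I_e$ along $\Lambda_e$. Each path meets $I$, since otherwise it would lie in $\Omega$. It therefore consists of links alternating with subpaths of the cycles $\Lambda_e$.

Insert these paths into $O_0$ and flip it, using $P$ as the linkage outside $W_0$. By (a), the flow entering an inserted path passes through all its $\Lambda_e$-subpaths and reaches its end. Since $O_0$ is a rotor, this flow lies on a path from a source to a sink.

Let $I_e$ and $I_{e'}$ be the first and last sets met by one inserted path. By (b), $e'\le e$. By (c), the flow enters $I_e$ later than $x_e$ and leaves $I_{e'}$ earlier than $x_{e'}\preceq x_e$. As $G$ is acyclic, it uses an extra edge of one of the cycles $\Lambda_1,\dots,\Lambda_m$. This contradicts (1). ∎

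### A.3. Proof of Proposition 2

Order the nodes topologically with respect to the plain edges. Call a cycle *mixed* if it contains both colours, and let $C$ be a mixed cycle with the fewest coloured edges. Deleting its coloured edges leaves plain paths, its *segments*. A *turn* is a segment between edges of different colours. The number of turns is even.

A *bridge* is a plain path between different segments whose interior avoids $C$. A bridge from $y$ to $y'$ closes $C[y',y]$ into a cycle with fewer coloured edges, so $C[y',y]$ has only one colour. Thus **bridges lead backward along $C$ and never skip a turn**.

If there are two turns, select both and call them $A$ and $B$. Otherwise select one turn $A$. A *replacement* is a system of disjoint plain paths with the same ends as the selected turns.

A *window* is an interval of the node order. It is *bad* if some replacement meets an unselected segment, while each of its paths differs from its turn only in edges with both ends in the window. A path that meets such a segment must travel backward around all of $C$, inside the window, to return to its turn.

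We show that there are no six disjoint bad windows.

**A forbidden configuration.** Let $A$ and $D$ be any distinct turns. Four disjoint windows cannot contain, in this order:

1. a plain path $L$ from $A$ to $D$;
2. a bridge from some $p\notin D$ to $A$;
3. a bridge from $A$ to some $p'\notin D$;
4. a plain path $L'$ from $D$ to $A$.

Otherwise, choose $L$ and $L'$ internally disjoint from $A\cup D$. Then $p'$ and the interior nodes of $L$ on $C$ lie on the part of $C$ from $D$ to $A$. Similarly, $p$ and those of $L'$ lie on the part from $A$ to $D$.

Start at $p$ and follow the first bridge, then $A$, then the second bridge to $p'$. Follow $C$ until it first meets $L$. Continue along $L$, $D$ and $L'$, up to the node of $L'$ that comes last on $C$ before $p$. Finally follow $C$ to $p$.

This is a simple cycle. Its two stretches of $C$ that start at $p'$ and end at $p$ both lead to earlier windows, so each contains a coloured edge. Their colours are those entering and leaving $A$, respectively. The cycle is therefore mixed. It omits the coloured edges at $D$, contrary to the choice of $C$.

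**At least four turns.** Choose a turn $D$ that is not next to $A$ in the cyclic order of turns. Every bad window contains paths of all four kinds. So there are no four disjoint bad windows.

**Two turns.** Write $C=A\,M\,B\,M'$, where the coloured edges of $M$ are red and those of $M'$ are blue. A path *touches* $M$ or $M'$ if it meets its interior.

Suppose there are six disjoint bad windows, and fix a replacement for each. Each window contains paths from $A$ to $B$ and from $B$ to $A$. Among the middle four, it is impossible for one replacement to touch $M$ and another to touch $M'$. This would give the forbidden configuration for $(A,B)$ or $(B,A)$.

By symmetry, we have four windows, numbered 1 to 4, whose replacements touch only $M$. Each contains a bridge from $A$ to $B$. Minimality of $C$ gives the following fact.

$(*)$ *Let $\alpha$ and $\beta$ be disjoint plain paths that do not touch $M'$, with $\alpha$ starting where $A$ starts and $\beta$ ending where $B$ ends. A proper subpath of $M$ from $\alpha$ to $\beta$ whose interior avoids both paths is plain.*

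Otherwise this subpath would close up with $\beta$, $M'$ and $\alpha$ to a smaller mixed cycle. In particular, if a replacement $(A',B')$ touches $M$ and not $M'$, then some touch of $A'$ is earlier than some touch of $B'$.

We first show that $A$ and $B$ can be exchanged inside window 3. Let $(A',B')$ be its replacement. Let $z$ be the last node of $A'$ on $B$ before its first touch. Let $w$ be the first node of $B'$ on $A\cup B$ that is later than $z$. Note that after a touch, the next node on $A\cup B$ always lies on $A$.

Suppose $w\in B$. Follow $B'$ to $w$ and then stay on $B$. Follow $A'$ to its first node on $A$ after $z$ and then stay on $A$. This is a replacement in which the path for $B$ touches only before $z$, while the path for $A$ does touch, and only after $z$. That contradicts the consequence of $(*)$.

So $w\in A$. Following $A'$ to $z$ and then $B$, and following $B'$ to $w$ and then $A$, gives two disjoint paths that perform the exchange.

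Now let $x$ be the first node along $M$ that is touched in window 2. Let $\gamma$ follow the replacement of that window from $x$ to its next node on $A$. Start $\alpha$ along $A$ and move it to $B$ by a bridge in window 1. Start $\beta$ with $\gamma$ and continue along $A$.

- Suppose the replacement of window 3 touches no node before $x$ on $M$. Exchange $\alpha$ and $\beta$ in window 3, and continue to the ends of $A$ and $B$. The initial part of $M$ up to $x$ contradicts $(*)$.
- Suppose it touches a node $y$ before $x$ on $M$. Lead $\alpha$ from $B$ to $y$ along this replacement, avoiding $A$. Move $\beta$ to $B$ by a bridge in window 4. The part of $M[y,x]$ after its last node on $\alpha$ leads from window 3 to window 2. It is not plain, again contradicting $(*)$.

**The algorithm.** Since windows are intervals and no six bad ones are disjoint, five nodes meet all bad windows. Cut the order immediately before and after each of these nodes. None of the resulting windows is bad, because a single node is never a bad window.

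Each selected turn has at most ten edges that cross a cut. Any replacement whose paths keep these edges avoids all unselected segments. Otherwise, using it in one window and using the original turns elsewhere would make that window bad.

Enumerate the ends of the selected turns, their incident coloured edges, and their edges that cross the cuts. For each choice, find a replacement through these edges. This is a disjoint paths problem with a bounded number of prescribed pairs in an acyclic digraph, which is solvable in polynomial time (Fortune et al., 1980).

With one selected turn, search for a path that closes the replacement and its two incident coloured edges into a cycle. For the correct choice, the rest of $C$ is such a path.

With two selected turns, first find a path from the end of $A$ to the start of $B$. Require it to begin with the chosen red edge and to avoid the replacement internally, and minimize its number of coloured edges. For the correct choice, this number is at most that of $M$. The path then does not touch $M'$, since continuing along $M'$ from the first touch would give a smaller mixed cycle. A final search for a path that starts with the chosen blue edge therefore closes the cycle.

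There are polynomially many choices, and the algorithm accepts only when it has found a mixed cycle. ∎

### A.4. Proofs of Theorems 1–3 and Corollary 1

**From decision to search.** Fix a linkage $P$. Suppose that, for each subgraph containing $P$, we can decide whether it has a linkage with a given property. Delete edges outside $P$ for as long as the answer stays positive. The desired linkage then uses all remaining edges outside $P$, and flow conservation along $P$ determines its other edges. For escapes, we first obtain a minimal set of tails by trying to delete all extra edges with a common tail. It therefore suffices to give decision procedures.

**Proof of Theorem 2.** First suppose that $G$ has a linkage consisting of single edges $s_it_i$. Colour $F$ red and add blue edges $t_is_i$. An escape closes up into disjoint cycles, one of which is mixed. Conversely, deleting the blue edges of a mixed cycle and adding $s_it_i$ for the unused pairs gives an escape. Proposition 2 solves this case.

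In general, form an acyclic network $G^*$ from $G$ as follows. For each $g=vb\in F$, add a new source $s_g$, a new sink $t_g$, and the edges $s_gt_g$, $s_gb$ and $vt_g$.

A linkage of $G^*$ uses either the first of these edges or both of the others. Replacing the latter two by $g$ gives a flow of $G+F$, and every linkage of $G+F$ arises in this way. So an escape exists exactly when some class of $G^*$ contains both old and new terminals.

For each $g$ whose edge $s_gt_g$ is not forced, run Algorithm 1 in $G^*$ from $\{s_g,t_g\}$. After each extension, take the linkage of (Z2) together with a linkage outside the zone. If the zone contains an old terminal, or if this linkage joins an old terminal to a new one, an escape exists and we stop.

Otherwise, the paths between new terminals close up into cycles when each $t_g$ is joined to $s_g$. For each such cycle that meets the zone, add all its paths to the zone. The result is detachable. It satisfies (Z1), because the edges $s_gt_g$ form another linkage of it. It satisfies (Z2), because each cycle with added paths gives a residual cycle through all their points, and this residual cycle meets $C$.

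Thus every zone on which the algorithm continues has a linkage of single edges $s_gt_g$, and step 2 is the special case solved above. Such a zone contains no forced inner node, and only the edges $s_gt_g$ could be forced. These are not forced, by (Z1) if there are several of them and by the initial choice otherwise. So Lemma 4 applies whenever it is needed.

If no run stops early, every class that contains a new terminal contains only new terminals, and there is no escape. ∎

**Proof of Theorem 3.** Run Algorithm 1 from a path of a linkage with ends in $K$, using Theorem 2 in step 2. It returns a strong zone whose terminal set is $K$. By Lemma 2, the paths with ends in $K$ never leave this zone. Since the zone is strong, each of its nodes is used by one of its linkages. So the zone equals $W$, and it is detachable. ∎

**Proof of Theorem 1.** If nothing is forced, the preceding proof computes every class.

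Let $v$ be a forced inner node. Split it into a sink that receives its incoming edges and a source that has its outgoing edges. The linkages of the two networks are in bijection.

Let $X$ be the set of points reachable from $v^-$ in the original residual graph. It does not contain $v^+$, because $v$ is forced. No linkage enters $X$. Hence the path through $v$ lies inside $X$ before $v$ and outside $X$ after $v$.

Every residual cycle lies inside $X$ or avoids it, so these two parts of a linkage can be chosen independently. Thus, if $s$ is joined to $v$ in one linkage and $v$ to $t$ in another, then $s$ is joined to $t$ in a third. It follows that the classes of $G$ arise from those of the split network by merging the classes of the two new terminals and deleting these terminals.

Repeat this until no inner node is forced. A forced edge now joins a source to a sink. These two terminals form a class and can be deleted.

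The second assertion follows from the reduction of search to decision. ∎

**Proof of Corollary 1.** Let $G_0$ consist of the edges that lie in some shortest linkage. These can be found by minimum cost flow, since optimal flows contain no cycles. By complementary slackness, optimal potentials increase strictly along the arcs of these edges. They do not decrease along an arc $v^-\to v^+$ used by a shortest linkage. Hence $G_0$ is acyclic.

A linkage that is not shortest either lies in $G_0$ or uses another edge. Maximum cost flow in $G_0$ tests the first possibility. Theorem 2 tests the second, and every escape is longer than the minimum. ∎

### A.5. Proof for Section 6

**Part 1.** For each fixed $k$, the dynamic program of Fortune et al. (1980), with costs on its moves, finds the minimum cost for every pattern. For the remaining $k$, it suffices to find the minimum cost for each sign.

Put $w(e)=5|E|^2c(e)+r_e$, with independent uniform $r_e\in\{1,\dots,4|E|\}$. By the isolation lemma (Mulmuley et al., 1987), with probability at least $1/2$ each sign that occurs has a unique linkage of minimum weight. This linkage also minimizes $c$ for its sign.

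Identify $s_i$ with $t_i$. Form a matrix $M$ in which each edge $e=uv$ contributes $z^{w(e)}$ to $M_{uv}$, and $M_{vv}=1$ for inner nodes $v$. Since $G$ is acyclic, the terms of $\operatorname{per}M$ correspond to the linkages.

A linkage with pattern $\pi$ and $n'$ inner nodes has sign $\operatorname{sgn}(\pi)(-1)^{n'}$ in $\det M$. Let $M'$ negate the contributions of edges that enter inner nodes. Then

$$\operatorname{per}M\pm\det M'=2\sum_{P:\ \operatorname{sgn}\pi(P)=\pm1}z^{w(P)}.$$

The permanent of a matrix of univariate polynomials can be computed modulo 4 in time polynomial in its size and degree (Björklund and Husfeldt, 2019). When isolation succeeds, the lowest nonzero term modulo 4 gives the minimum for each sign.

**Part 2.** We reduce from Multicoloured Clique with $\kappa\ge2$ colours, which is NP-hard and W[1]-hard (Fellows et al., 2009). Add an isolated vertex, so that some choice of one vertex per colour is not a clique.

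We build five *wires*, each with its own source and sink, and we mark all their inner nodes. Each colour also has a source and a sink. They are connected by one *rail* for each vertex of that colour.

Wires and rails are built by appending gates. The gate $(a,j)$ appends nodes $p,q$ and the edge $pq$ to wire $j$. It appends a node $u$ to rail $a$ and lets that rail continue from a new node $u'$. It adds the edges $uq$ and $pu'$, but no edge $uu'$.

Consider a linkage that covers all marked nodes. In each gate it uses either $pq$ alone or both $uq$ and $pu'$. Hence each rail is used throughout or not at all. Exactly one rail of each colour is used, and every such choice is possible.

A gate on a used rail exchanges the paths currently on the rail and on the wire. Other gates have no effect. The sequence $(a,j),(a,j'),(a,j)$ therefore exchanges the paths on wires $j$ and $j'$ exactly when $a$ is chosen.

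Say that a condition is *realized* if, for each 3-cycle of the wires, some sequence of gates applies that 3-cycle when the condition holds and the identity otherwise.

- The condition "$a$ is chosen" is realized by two exchanges.
- A disjunction of mutually exclusive conditions is realized by concatenation.
- A conjunction of two conditions is realized by a commutator, using two sequences for each condition (Barrington, 1989). This works because every 3-cycle in $S_5$ is a commutator of two 3-cycles.

For two colours, adjacency of the chosen vertices is an exclusive disjunction over the edges between these colours. A balanced conjunction over all pairs of colours multiplies the size by $O(\kappa^4)$.

We obtain a network of polynomial size with $\kappa+5$ sources. The linkages that cover all marked nodes have the identity or a fixed 3-cycle as their pattern. The identity always occurs, and the 3-cycle occurs exactly when there is a multicoloured clique.

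Choose $k\ge\kappa+5$ and $\alpha,\beta\in S_k$ of equal sign with $f_k(\alpha)<f_k(\beta)$. A sequence of $O(k)$ multiplications by 3-cycles leads from $\beta$ to $\alpha$, and one step decreases $f_k$. So we may assume that $\alpha$ and $\beta$ differ by a 3-cycle. Pad the network with isolated source-to-sink edges, and number the terminals so that its two patterns become $\beta$ and $\alpha$.

Let $\varphi$ be a topological numbering, and set

$$c(uv)=(f_k(\beta)+1)\bigl(\varphi(v)-\varphi(u)-[v\text{ is marked}]\bigr)\ge0 .$$

All linkages that cover the marked nodes have the same edge cost $c_0$. Every other linkage costs more than $c_0+f_k(\beta)$. The optimum is therefore $c_0+f_k(\alpha)$ if a clique exists and $c_0+f_k(\beta)$ otherwise.

Exhaustive search finds $k,\alpha,\beta$ in time depending only on $\kappa$, which proves W[1]-hardness. Under the additional hypothesis the reduction takes polynomial time, which proves NP-hardness. ∎
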